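# Efficient Estimation in the Right Tail of High-Dimensional Lognormal Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a sum of $d$ lognormal variables, coupled by an arbitrary Gaussian copula, exceeds a high threshold. Known efficiency guarantees either fix the dimension and the covariance, or require the dominating points of the rare set to be known and well behaved. We construct two unbiased estimators that need neither. Let $R$ be the distance from the origin to the rare set in Gaussian coordinates. The first estimator builds its mean shift with a self-reinforcing urn. It runs in polynomial time and never exceeds the true probability by more than a factor $(2+R)^{O(\log d)}$. The second has relative error at most one and costs $d^{O(\log\log d)}(1+R)^{O(1)}$ operations, so the exponent of the rarity parameter is independent of the dimension. Both bounds hold uniformly over all correlation matrices, provided the volatilities lie in a fixed interval and the threshold exceeds the sum of the medians by a fixed power of $d$. Under the randomized Exponential Time Hypothesis, the factor $d^{O(\log\log d)}$ is optimal.

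## 1 INTRODUCTION

Let $Y$ be a Gaussian vector in $\mathbb R^d$ with arbitrary mean and covariance, and put $X_i=e^{Y_i}$. Our goal is to estimate

$$\alpha:=\mathbb P(X_1+\dots+X_d\ge t)\tag{1}$$

with small relative error when $\alpha$ is small and $d$ is large. This is a standard model for aggregate losses, basket payoffs and wireless interference. In standard Gaussian coordinates the event is the complement of a convex set. Its points nearest to the origin are called *dominating points*, and their common norm $R$ will be our rarity parameter.

Nagaraj et al. (2016) asked how efficiently Gaussian copula tails can be estimated when little is known about the rare set. Their ecoNORTA estimator mixes one proposal for each dominating point. Under geometric assumptions, their bound on its relative second moment is a power of the rarity parameter whose exponent grows linearly in $d$. They leave the search for the dominating points as a global optimization problem. Two questions follow: whether that search can be avoided, and how the total work must depend on $d$. We answer both for (1).

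Earlier work on (1) fixes $d$ and the covariance and lets $t\to\infty$. A single summand then accounts for the event (Asmussen and Rojas-Nandayapa 2008), and vanishing relative error is attainable (Asmussen et al. 2011). These guarantees are not uniform in the model. Botev et al. (2017) show that such estimators can fail badly under positive correlation, and their own improved estimator is again analyzed for a fixed model.

For general sets, Deo and Murthy (2021) obtain logarithmic efficiency and Li et al. (2026) obtain bounded relative error, both in fixed dimension. Wang et al. (2026) prove bounds that are explicit in the dimension, but they require a unique, nondegenerate dominating point that is supplied to the algorithm.

### 1.1 Two Baseline Estimators

Two simple estimators do have guarantees for every covariance. The *radial* estimator samples the standard Gaussian conditioned on $|Z|\ge R$. Its relative second moment is $\mathbb P(|Z|\ge R)/\alpha$, which can grow like $R^{d-1}$.

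The *union* estimator applies the method of Karp et al. (1989) to the larger event $\bigcup_i\{X_i\ge t/d\}$. Its relative second moment is at most $\sum_i\mathbb P(X_i\ge t/d)/\alpha$, which is $d^{O(R)}$ for high thresholds. The first bound is exponential in the dimension, and the second is exponential in the rarity parameter.

### 1.2 Summary and Main Idea

The table gives the total work sufficient for relative error at most one, for $R\ge2$ and under Assumption 1 of Section 4.

| Estimator | Work |
|---|---|
| Radial (given $R$) | $R^{O(d)}$ |
| Union | $d^{O(R)}$ |
| Urn estimator $\hat\alpha_{\mathcal U}$ (Theorem 1) | $R^{O(\log d)}$ |
| Anchored estimator $\hat\alpha_{\mathcal A}$ (Theorem 2) | $d^{O(\log\log d)}R^{O(1)}$ |

Theorem 3 shows that time $d^{o(\log\log d)}R^{O(1)}$ is impossible for any algorithm, assuming the randomized Exponential Time Hypothesis. We make no assumption on the number of dominating points or on the curvature at them, and the covariance may be singular.

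The main idea is that the problem has effective dimension $O(\log d)$. The urn builds a mean shift by repeatedly adding the loading vector of one summand, favoring summands that are large in the direction built so far. Lemma 3 shows that $k$ such draws imitate sampling at *any* dominating point, up to a factor $k^{O(\log d)}$. The anchored estimator runs the urn only briefly, to cut the rare set into patches. On each patch all but $O(\log d)$ directions are essentially Gaussian, and we integrate over the remaining ones by a recurrence.

Several ingredients have precedents. Lemma 3 is a regret bound in the sense of Shtarkov (1987), and the urn is a penalized form of sequential normalized maximum likelihood (Roos and Rissanen 2008). Approximating a direction by a short random sum is Maurey's method (Pisier 1981). We combine proposals by the balance heuristic (Veach and Guibas 1995) and by a defensive mixture (Hesterberg 1995). Koehler et al. (2022) split off a few unstable directions when sampling Ising models, and Lee et al. (2019) use dimension reduction and Taylor polynomials to maximize kernel density estimates. Our recurrence is a reduction of Griffiths–Dwork type (see Bostan et al. 2013).

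### 1.3 Organization

Section 2 fixes definitions. Section 3 treats the urn estimator, Section 4 the anchored estimator, and Section 5 the lower bound. One technical proof is in the Appendix.

## 2 EFFICIENCY: NOTATION AND DEFINITIONS

Throughout, $d\ge3$. We write $\phi$ for the standard Gaussian density in any dimension and $\bar\Phi$ for the univariate upper tail. The relative error of an estimator is $\mathrm{RE}(\hat\alpha)=\alpha^{-1}\big(\mathbb E(\hat\alpha-\alpha)^2\big)^{1/2}$. Following Nagaraj et al. (2016), an estimator is *Polynomial($s$) efficient* if $\mathrm{RE}=O(R^s)$ as $R\to\infty$.

**Definition 1.** Let $Z$ be standard Gaussian. A *weighted sample* for a set $E$ is a random pair $(\tilde Z,W)$ with $W\ge0$ such that
$$\mathbb E[W h(\tilde Z)]=\mathbb E[h(Z)\,\mathbb I\{Z\in E\}]\quad\text{for every measurable }h\ge0.$$
In particular, $W$ is an unbiased estimator of $\mathbb P(Z\in E)$.

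We charge one operation for real arithmetic, a comparison, $\exp$, $\log$, or a uniform or Gaussian variate. We also treat three standard numerical tasks as exact and of polynomial cost: diagonalizing a symmetric matrix, solving a monotone scalar equation, and finding the fixed point of a $\frac12$-contraction. Remark 2 discusses precision.

## 3 THE GENERAL-THRESHOLD CONTEXT

In this section we assume only that $t$ exceeds the sum of the medians of the $X_i$. This covers every threshold at or above the mean of the sum.

### 3.1 Problem Reformulation

Write $Y_i-\log t=b_i+a_i\cdot Z$, with $Z$ standard Gaussian in $\mathbb R^d$. Put
$$x_i(z)=e^{b_i+a_i\cdot z},\qquad S(z)=\sum_i x_i(z),\qquad p_i(z)=\frac{x_i(z)}{S(z)},\qquad E=\{S\ge1\}.$$
Then $\alpha=\mathbb P(Z\in E)$. The volatilities are $\sigma_i=|a_i|$, and we fix bounds $0<\sigma_-\le\sigma_i\le\sigma_+$. The function $\log S$ is convex and $\sigma_+$-Lipschitz. Define
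$$\Delta=-\log S(0)>0,\qquad R=\min_{z\in E}|z|,\qquad r=\min_i\,(-b_i/\sigma_i).$$
The algorithms know $\Delta$ and $r$, but not $R$.

**Lemma 1.** *The following hold.*

*(a) $S\le1$ on $\{|z|\le R\}$, and $b_i+\sigma_ir\le0$ for all $i$.*

*(b) $\Delta/\sigma_+\le R\le r\le\min\{R+(\log d)/\sigma_-,\ (\Delta+\log d)/\sigma_-\}$.*

*(c) $\alpha\ge\bar\Phi(R)\ge\phi(R)/(1+R)$.*

*Proof.* Part (a) follows from the definitions. The Lipschitz bound gives $R\ge\Delta/\sigma_+$. Some $x_i$ equals one at a point of norm $r$, so $R\le r$. At a dominating point some $x_i\ge1/d$, so $\sigma_iR\ge\sigma_ir-\log d$. Some $b_i\ge-\Delta-\log d$, which gives the last bound in (b).

At a dominating point $z^*$ the gradient of $S$ is a positive multiple of $z^*$. By convexity, $E$ contains the half-space $\{z\cdot z^*\ge R^2\}$. The second inequality in (c) is a standard Mills ratio bound. ∎

### 3.2 The Urn

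Put $\lambda=\sigma_+r$ and
$$A:=\frac{\lambda\log(2d)}{\Delta}\ \le\ \frac{\sigma_+}{\sigma_-}\Big(1+\frac{\log d}{\Delta}\Big)\log(2d),\tag{2}$$
where the inequality comes from Lemma 1(b). Let $\Lambda(L)=L-A\log(1+L/A)$ for $L\ge0$.

The *urn at level* $\rho\ge0$ draws a sequence of indices. The first is uniform on $\{1,\dots,d\}$. If the vectors $a_i$ of the indices drawn so far sum to $M$, the next index is $i$ with probability $\pi_i(M)/\nu(M)$, where
$$\pi_i(M)=\exp\big\{b_i+\Lambda(\rho|M+a_i|)-\Lambda(\rho|M|)\big\},\qquad \nu(M)=\sum_i\pi_i(M).\tag{3}$$

**Lemma 2.** *If $\rho\le R$, then $\nu(M)\le2^{-\lambda/(A+\rho|M|+\lambda)}$ for every $M$.*

*Proof.* Fix $i$ and put
$$L=\rho|M|,\quad L'=\rho|M+a_i|,\quad \ell=L+A,\quad \lambda_i=\rho\sigma_i,\quad e_i=\Lambda(L')-\Lambda(L).$$
Since $\Lambda'(L)=L/(L+A)\in[0,1]$, we have $|e_i|\le\lambda_i\le\lambda$.

Regard $L^2$ as a function of $\Lambda(L)$. Its first derivative is $2(L+A)$, and its second derivative is $2/\Lambda'\ge2$. Hence
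$$2\rho^2M\cdot a_i+\lambda_i^2=L'^2-L^2\ge2\ell e_i+e_i^2 .$$
With $y=\rho^2M/\ell$, this gives
$$e_i\le a_i\cdot y+\frac{\lambda_i^2-e_i^2}{2\ell}\le a_i\cdot y+\frac\lambda\ell(\lambda_i-e_i).$$
By Lemma 1, $\lambda_i\le-b_i$, so $\lambda_i-e_i\le-\log\pi_i$. Adding $b_i$ to both sides yields $\pi_i^{1+\lambda/\ell}\le x_i(y)$.

The point $y$ does not depend on $i$, and $|y|=(1-A/\ell)\rho$. Convexity of $\log S$ and Lemma 1(a) give
$$S(y)\le e^{-A\Delta/\ell}=(2d)^{-\lambda/\ell}.$$
By Hölder's inequality, $\nu(M)\le d^{\lambda/(\ell+\lambda)}S(y)^{\ell/(\ell+\lambda)}\le2^{-\lambda/(\ell+\lambda)}$. ∎

For a sequence $I=(i_1,\dots,i_k)$, write $M_I=\sum_la_{i_l}$, $b_I=\sum_lb_{i_l}$ and $p_I(z)=\prod_lp_{i_l}(z)$. Thus
$$p_I(z)=e^{b_I+M_I\cdot z}S(z)^{-k}.$$
Let $Q_\rho(I)$ be the probability that the urn at level $\rho$ begins with $I$.

**Lemma 3.** *Let $\rho\le R$, and let $M_1,\dots,M_k$ be the partial sums along $I$. Then*
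$$e^{b_I+\rho|M_I|}\le d\,\Big(1+\frac{|M_I|}{\sigma_-}\Big)^{A}Q_\rho(I)\prod_{l<k}\nu(M_l),\tag{4}$$
*and the product is at most one.*

*Proof.* The factors (3) telescope to
$$d\,Q_\rho(I)\prod_{l<k}\nu(M_l)=e^{b_I+\rho|M_I|}\,e^{-b_{i_1}-\rho\sigma_{i_1}}\Big(\frac{A+\rho\sigma_{i_1}}{A+\rho|M_I|}\Big)^A .$$
The middle factor on the right is at least one by Lemma 1, and the fraction is at least $(1+|M_I|/\sigma_-)^{-1}$. Lemma 2 bounds the product. ∎

### 3.3 The Urn Estimator $\hat\alpha_{\mathcal U}$

Since $R$ is unknown, we mix over the $N=\lfloor r^2\rfloor+1$ levels $\rho_j=\sqrt j$, $0\le j<N$. Let
$$K=1+\big\lceil r^2(A+r^2+\lambda)/\lambda\big\rceil.$$
For $\omega\in\{1,\dots,d\}^K$, let $I_j$ be the shortest nonempty prefix of $\omega$ with $|M_{I_j}|\ge\rho_j$. If there is none, let $I_j=\omega$.

**Algorithm 1.**

1. Draw $j$ uniformly, and generate $I_j$ from the urn at level $\rho_j$.
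2. Draw $\tilde Z\sim\mathcal N(M_{I_j},\mathrm{Id})$.
3. Extend $I_j$ to a sequence $\omega$ of length $K$ by independent draws from $p(\tilde Z)$.
4. For *every* level $j$, compute
$$w_j=\frac{\exp\{b_{I_j}+|M_{I_j}|^2/2\}}{S(\tilde Z)^{|I_j|}\,Q_{\rho_j}(I_j)}.\tag{5}$$
5. Return $\tilde Z$ and $\hat\alpha_{\mathcal U}=\mathbb I\{\tilde Z\in E\}\,N\big/\sum_jw_j^{-1}$.

**Theorem 1.** *Let $\Delta>0$. Algorithm 1 uses $O(NKd^2)$ operations and returns a weighted sample for $E$. With probability one, $\hat\alpha_{\mathcal U}\le\Gamma\alpha$, where*
$$\Gamma=5d\,e^{\sigma_+^2/2}(1+r^2)(1+R)\Big(1+\frac{R+\sigma_+}{\sigma_-}\Big)^{A}.\tag{6}$$
*In particular, $\mathrm{RE}(\hat\alpha_{\mathcal U})^2\le\Gamma$.*

*Proof.* There are at most $NK$ evaluations of (3), each costing $O(d^2)$. The joint density of $(\omega,\tilde Z)$ is
$$\frac1N\sum_jQ_{\rho_j}(I_j)\,\phi(z-M_{I_j})\,\frac{p_\omega(z)}{p_{I_j}(z)}=\phi(z)\,p_\omega(z)\,\frac1N\sum_jw_j^{-1}.$$
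Since $\sum_\omega p_\omega(z)=1$, the output is a weighted sample.

For the bound, take $j=\lfloor R^2\rfloor$, $\rho=\rho_j$ and $M=M_{I_j}$. Then $R^2-1<\rho^2\le R^2$, $|M|\le\rho+\sigma_+$, and $\hat\alpha_{\mathcal U}\le Nw_j$. On $E$ we have $S\ge1$, so (4) gives
$$w_j\le d\Big(1+\frac{R+\sigma_+}{\sigma_-}\Big)^A\cdot e^{|M|^2/2-\rho|M|}\prod_{l<|I_j|}\nu(M_l).$$

If $|M|\ge\rho$, the exponential is at most $e^{(\sigma_+^2-\rho^2)/2}$. If $|M|<\rho$, the exponential is at most one, $|I_j|=K$, and every partial sum has norm below $\rho$. In that case Lemma 2 bounds the product by $2^{-r^2}\le e^{-\rho^2/2}$.

Finally, Lemma 1(c) gives $e^{-\rho^2/2}\le\sqrt{2\pi e}\,(1+R)\alpha$, and $\sqrt{2\pi e}<5$. ∎

For a fixed model, take $\sigma_+=\max_i\sigma_i$ and let $t\to\infty$. Then $A\le\log(2d)+O(1/R)$, so $\hat\alpha_{\mathcal U}$ is Polynomial($s$) efficient with $s=(3+\log 2d)/2$. In this limit the estimators of Asmussen et al. (2011) are better. The point of (6) is that it holds at every threshold with $\Delta>0$ and for every covariance.

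**Remark 1.** For a cost function $h$, the estimator $\hat\alpha_{\mathcal U}h(\tilde Z)$ has second moment at most $\Gamma\alpha\,\mathbb E[h(Z)^2\mathbb I\{Z\in E\}]$. A union of $m$ events of the form (1) is handled by adding their estimators, each divided by the number of events containing its sample. This covers the complement of any polyhedron $\{x:Cx\le c\}$ with nonnegative coefficients, provided each constraint has $\Delta>0$.

## 4 THE HIGH-THRESHOLD CONTEXT

We now remove the dimension from the exponent of $R$.

### 4.1 Key Assumption and Conventions

**Assumption 1.** *The numbers $\sigma_-,\sigma_+,\delta>0$ are fixed, and $\Delta\ge\delta\log d$.*

Equivalently, $t$ is at least $d^\delta$ times the sum of the medians. By Lemma 1, this is automatic once $\alpha\le\exp(-C\log^2d)$. In this section, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\sigma_-,\sigma_+,\delta$. By (2) and Lemma 1(b), $A=O(\log d)$ and $r=O(R)$.

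Put $B=\log(3d(1+r))$. Call a quantity *admissible* if it is at most $B^{O(\log d)}(1+r)^{O(1)}$. Since $B^a\le a^ae^B$ for $a>0$, an admissible quantity is at most $d^{O(\log\log d)}(1+R)^{O(1)}$.

If $B$ is bounded or $r<B^{40}$, then $\Gamma$ is admissible and Theorem 1 already gives what we want. In Sections 4.2 and 4.3 we therefore assume that $B$ is sufficiently large and $r\ge B^{40}$.

Call a probability *negligible* if it is at most $\exp(-B^3+O(B^2))$. Both $\Gamma$ and admissible quantities are $\exp(O(B^2))$, so multiplying by them preserves negligibility. Set
$$\rho=\sqrt{\lfloor R^2\rfloor}\in[r/2,r],\qquad D=\sqrt{32\sigma_+B/r},\qquad \kappa=\frac1{B^2D}.$$
For a unit vector $u$ we have $a_i\cdot u=\sigma_i-|a_i-\sigma_iu|^2/(2\sigma_i)$. Lemma 1(a) then gives, for $s\ge0$,
$$\log x_i(su)\le\sigma_i(s-r)-\frac{s\,|a_i-\sigma_iu|^2}{2\sigma_+}.\tag{7}$$

### 4.2 Locating the Mass

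The first lemma says that a typical point of $E$ is an almost dominating point plus noise that is small in any prescribed direction.

**Lemma 4.** *Let $Z_E$ have the law of $Z$ conditioned on $E$. It can be coupled with a random unit vector $\theta$ so that each of the following fails with negligible probability.*

*(a) $|\theta\cdot Z_E-\rho|\le CB^3/r$.*

*(b) $|e\cdot(Z_E-\rho\theta)|\le B^2|e|$, for any one prescribed vector $e$, which may depend on $\theta$.*

*(c) $x_i(Z_E)\le1/(dr)$ for all $i$ with $|a_i-\sigma_i\theta|\ge D/2$.*

*(d) $S(\rho\theta)\ge1-B^{-10}$.*

*Proof.* Let $k=\lfloor\rho/(2\sigma_+)\rfloor$. Given $Z_E=z$, let $I$ consist of $k$ independent draws from $p(z)$. Put $M=M_I$, so that $|M|\le\rho/2$. Let $\theta$ be the direction of $M$, or a fixed unit vector if $M=0$. Write $z=s\theta+z^\perp$ with $z^\perp\perp\theta$. For $z\in E$, (4) gives
$$p_I(z)\le e^{b_I+|M|s}\le\Gamma\,Q_\rho(I)\,e^{|M|(s-\rho)}.\tag{8}$$
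We have $\phi(s)\le\phi(\rho)e^{-\rho(s-\rho)}$ and $\phi(\rho)\le Cr\alpha$. So the joint density of $(I,Z_E)$ is at most
$$Cr\Gamma\,Q_\rho(I)\,e^{-(\rho-|M|)(s-\rho)}\phi(z^\perp).\tag{9}$$
Integrating (9) shows that the event $s>\rho+2B^3/\rho$ is negligible.

For any probability $Q$ on sequences of length $k$, the event $p_I(Z_E)<e^{-B^3}Q(I)$ has probability at most $e^{-B^3}$. Apply this to $Q_\rho$ and to the uniform law. By (8), outside a negligible event,
$$|M|(s-\rho)\ge-2B^3,\qquad |M|s\ge k\sigma_-r-k\log d-B^3\ge cr^2.$$
Together with $s\le2r$, the second inequality gives $|M|\ge cr$. The first then proves (a).

On the slab described in (a), the density (9) is at most $e^{O(B^3)}Q_\rho(I)\phi(z^\perp)$. So the probability of lying in the slab with $|e\cdot z^\perp|>B^2|e|/2$ is at most $\exp(O(B^3)-B^4/8)$. This proves (b).

Apply (b) to the $d$ vectors $e_i=a_i-\sigma_i\theta$. With (a), this gives
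$$\log x_i(Z_E)\le\log x_i(\rho\theta)+CB^3/r+B^2|e_i|.$$
If $|e_i|\ge D/2$, then by (7) the right side is at most $-\rho|e_i|^2/(4\sigma_+)\le-B$. This proves (c). The remaining terms $x_i(Z_E)$ sum to at least $1-1/r$, and each is at most $(1+O(B^2D))\,x_i(\rho\theta)$. Since $r\ge B^{40}$, (d) follows. ∎

The next lemma shows that a short run of the urn finds any such direction with reasonable probability.

**Lemma 5.** *Let $\theta$ be a unit vector with $S(\rho\theta)\ge1-B^{-10}$. Let $I$ consist of $k=\lfloor B^{10}\rfloor$ draws from the urn at level $\rho$, and let $u$ be the direction of $M_I$. With probability at least $B^{-O(\log d)}$,*
$$|u-\theta|\le B^{-4}r^{-1/2}\qquad\text{and}\qquad S(\rho u)\ge1-O(B^{-8}).\tag{10}$$

*Proof.* Put $y=\rho\theta$ and $p=p(y)$. Since $S(y)^k\ge1/4$, (4) gives $p_I(y)\le B^{O(\log d)}Q_\rho(I)$. It therefore suffices to prove (10) with probability $1/2$ when the indices are independent draws from $p$.

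By (7),
$$\frac{\rho}{2\sigma_+}\sum_ip_i|a_i-\sigma_i\theta|^2\le\sum_ip_i\log\frac1{x_i(y)}\le\log d+1 .$$
Let $\perp$ denote the component orthogonal to $\theta$, and let $m=\sum_ip_ia_i=\nabla\log S(y)$. The last display implies $\sum_ip_i|a_i^\perp|^2=O(B/r)$ and $m\cdot\theta\ge\sigma_-/2$.

By Lemma 1(a) and convexity,
$$0\ge\log S(\rho m/|m|)\ge\log S(y)+\rho(|m|-m\cdot\theta).$$
Hence $|m^\perp|^2\le2\sigma_+(|m|-m\cdot\theta)=O(B^{-10}/r)$. It follows that
$$\mathbb E|M_I^\perp/k|^2=O(B^{-9}/r),\qquad \operatorname{Var}(M_I\cdot\theta/k)=O(1/k).$$
With probability at least $1/2$, therefore, $M_I\cdot\theta/k\ge\sigma_-/4$ and $|M_I^\perp|/k=O(B^{-9/2}r^{-1/2})$. This gives the first inequality in (10). The second follows from the first and from
$$\log S(\rho u)\ge\log S(y)-\rho|m^\perp||u-\theta|-\tfrac12\rho\sigma_+|u-\theta|^2.\qquad∎$$

### 4.3 Local Envelopes

Fix a unit vector $u$. Let $\mathcal J=\{i:|a_i-\sigma_iu|\le D\}$, suppose it is nonempty, and put $S_{\mathcal J}=\sum_{i\in\mathcal J}x_i$. Sums and maxima over $i$ in this subsection run over $\mathcal J$.

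Write $a_i=\tau_iu+v_i$ with $v_i\perp u$. Then $\sigma_-/2\le\tau_i\le\sigma_+$ and $|v_i|\le D$. Let $s_0$ solve $S_{\mathcal J}(s_0u)=1$, so that $s_0\ge R$, and put $p_i=x_i(s_0u)$. For $x\perp u$, define $\chi(x)$ and $G(x)$ by
$$\sum_ip_i\,e^{v_i\cdot x-\tau_i\chi(x)}=1,\qquad G=s_0\chi.\tag{11}$$
Thus $S_{\mathcal J}(su+x)\ge1$ exactly when $s\ge s_0-\chi(x)$.

**Definition 2.** The vector $u$ is an *anchor* if $\mathcal J\neq\emptyset$, $s_0\le r+1$ and $|\nabla G(0)|\le\kappa$.

This test does not involve $R$. From now on let $u$ be an anchor. For complex vectors, the dot product is bilinear and $|\cdot|$ is the Hermitian norm.

Put $c_0=\sigma_-/(64\sigma_+)$, and let $\Omega$ be the convex set of complex $x\perp u$ with $\max_i|v_i\cdot x|<c_0$. Write $\bar\tau=\sum_ip_i\tau_i$. For $x\in\Omega$, consider the map
$$\chi\mapsto\chi+\bar\tau^{-1}\Big(\sum_ip_ie^{v_i\cdot x-\tau_i\chi}-1\Big)$$
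on the disc $|\chi|\le1/(8\sigma_+)$. Each exponential is within $1/2$ of one, so the map is $\frac12$-Lipschitz. It sends zero to a point of modulus at most $1/(16\sigma_+)$, so it preserves the disc. Hence $\chi$ extends holomorphically to $\Omega$, with $|\chi|=O(1)$.

Let $\tilde p_i$ be the summands in (11). On $\Omega$ we have $|\tilde p_i|\le2p_i$ and $|\sum_i\tilde p_i\tau_i|\ge\bar\tau/2$. Differentiation gives
$$\nabla\chi=\frac{\sum_i\tilde p_iv_i}{\sum_i\tilde p_i\tau_i},\qquad \nabla^2\chi=\frac{\sum_i\tilde p_i(v_i-\tau_i\nabla\chi)(v_i-\tau_i\nabla\chi)^T}{\sum_i\tilde p_i\tau_i}.$$
So $G$ is convex at real points. By Cauchy–Schwarz, for a large enough constant $C_1$ and all complex $e,e'\perp u$,
$$|e^T\nabla^2G(x)\,e'|\le|H^{1/2}e|\,|H^{1/2}e'|\quad(x\in\Omega),\qquad H:=C_1r\sum_ip_iv_iv_i^T.\tag{12}$$

By (7), $s_0|v_i|^2/(2\sigma_+)\le\sigma_++\log(1/p_i)$. Averaging with the weights $p_i$ gives
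$$\operatorname{tr}H=O(\log d).$$
Let $U$ be spanned by the eigenvectors of $H$ with eigenvalue above $1/2$. Its dimension $n$ is $O(\log d)$. Let $U'$ be the orthogonal complement of $U$ in $u^\perp$, and let $H'$ be the restriction of $H$ to $U'$. Let $\mathcal C=[-\kappa,\kappa]^n\subset U$, in an orthonormal eigenbasis. The *patch* of $u$ is the real set
$$E_u=\big\{z=su+\xi+w:\ \xi\in\mathcal C,\ w\in U',\ \xi+w\in\Omega,\ S_{\mathcal J}(z)\ge1-1/r\big\}.$$

The coordinates $\xi$ may carry many modes or long flat ridges. A fine grid on $\mathcal C$ would have $r^{\Theta(n)}$ points, which is too many. The next lemma, proved in the Appendix, avoids enumerating the grid.

**Lemma 6.** *Let $q,T\ge1$, and let $P$ be a polynomial of degree at most $q$ with $|P|\le T$ on $[-1,1]^n$. There is a function $f$ on this cube such that $|\log f-P|$ is bounded by an absolute constant. Evaluating $f$, computing $\int f$, and sampling from $f/\int f$ each take $(q+2)^{O(n)}T^{O(1)}$ operations.*

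**Lemma 7.** *For every anchor $u$ there is a function $g_u\ge0$ with $g_u\ge\phi$ on $E_u$ and $\int g_u\le d^{O(1)}\alpha$. Constructing $g_u$, evaluating it, integrating it, and sampling from $g_u/\int g_u$ all have admissible cost.*

*Proof. Step 1: maximizing over $U'$.* Let $\Pi'$ be the projection onto $U'$. Take complex $\xi\in U$ with $|\xi|<1/(BD)$, and complex $w\in U'$ with $|w|\le c_0/(4D)$. Then $\max_i|v_i\cdot(\xi+w)|\le c_0/2$.

By (12), the map $w\mapsto\Pi'\nabla G(\xi+w)$ is $\frac12$-Lipschitz. Its value at zero has norm at most
$$\kappa+\frac{(\operatorname{tr}H)^{1/2}}{BD}\le\frac{c_0}{8D}.$$
It therefore has a fixed point $w(\xi)$ in the stated ball, holomorphic in $\xi$ and real for real $\xi$.

Put $F(x)=G(x)-\frac12x\cdot x$ and $\mathcal L(\xi)=F(\xi+w(\xi))$. Then $\mathcal L$ is holomorphic and $|\mathcal L|=O(r)$. The $U'$-gradient of $F$ vanishes at $\xi+w(\xi)$. At real points of $\Omega$, the $U'$-Hessian of $F$ lies between $-\mathrm{Id}$ and $H'-\mathrm{Id}$. So for real $\xi+w\in\Omega$ and $\eta=w-w(\xi)$,
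$$\mathcal L(\xi)-\tfrac12|\eta|^2\le F(\xi+w)\le\mathcal L(\xi)-\tfrac12\eta^T(\mathrm{Id}-H')\eta.\tag{13}$$

*Step 2: the coordinates $\xi$.* On $\mathcal C$ we have $|\xi|\le\kappa\sqrt n\le1/(2BD)$. By Cauchy's estimate along complex lines, the homogeneous Taylor term of $\mathcal L$ of degree $j$ is $O(r2^{-j})$ there. Hence a polynomial $P$ of degree $q=O(B)$ satisfies $|P-\mathcal L|\le1$ on $\mathcal C$.

To compute such a $P$, replace both fixed points by $O(B)$ iterations of their contractions, using the displayed formula for $\nabla\chi$. This gives a holomorphic function within $1/2$ of $\mathcal L$ on the complex ball, built from arithmetic and $\exp$. Its Taylor polynomial is found by performing the same operations on power series truncated at degree $q$. These series have at most $(q+1)^n=B^{O(\log d)}$ coefficients.

After rescaling the cube, Lemma 6 with $T=O(r)$ supplies a function $f$ on $\mathcal C$ with $|\log f-\mathcal L|=O(1)$, at admissible cost.

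*Step 3: the envelope.* Let $z=su+x\in E_u$, with $x=\xi+w$. Then
$$1-1/r\le S_{\mathcal J}(z)=\sum_i\tilde p_i\,e^{\tau_i(s-s_0+\chi(x))}.$$
Hence $\zeta:=s-s_0+\chi(x)+C_2/r\ge0$ for a suitable constant $C_2$. Also,
$$\phi(z)\le\phi(s_0u)\,e^{-s_0(s-s_0)-|x|^2/2}\le C\phi(s_0u)\,e^{F(x)-s_0\zeta}.$$
By (13), for large enough $C_3$ the following function dominates $\phi$ on $E_u$:
$$g_u(z)=C_3\,\phi(s_0u)\,f(\xi)\exp\big\{-\tfrac12\eta^T(\mathrm{Id}-H')\eta-s_0\zeta\big\}\,\mathbb I\{\xi\in\mathcal C,\ \zeta\ge0\}.$$

The triangular change of variables $z\mapsto(\xi,\eta,\zeta)$ preserves volume. Under the normalized $g_u$, these three variables are independent, with $\eta$ Gaussian and $\zeta$ exponential. (An exponential coordinate is also used by Nagaraj et al. (2016) and Wang et al. (2026).) With $n'=\dim U'$,
$$\int g_u=C_3\det(\mathrm{Id}-H')^{-1/2}\,\mathcal M,\qquad \mathcal M:=\frac{\phi(s_0u)(2\pi)^{n'/2}}{s_0}\int_{\mathcal C}f.$$
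The determinant factor is at most $e^{\operatorname{tr}H}=d^{O(1)}$.

*Step 4: comparison with $\alpha$.* Consider the points with
$$\xi\in\mathcal C,\qquad \max_i|v_i\cdot\eta|<c_0/2,\qquad 0\le s-s_0+\chi(x)\le1/s_0.$$
They lie in $E$, and they satisfy $x\in\Omega$ and $|s-s_0|=O(1)$. By (13), at these points
$$\phi(z)\ge c\,\phi(s_0u)f(\xi)e^{-|\eta|^2/2}.$$
The condition on $\eta$ has standard Gaussian measure at least $1-2de^{-c_0^2/(8D^2)}\ge1/2$. Integrating gives $\alpha\ge c\mathcal M$. ∎

### 4.4 The Anchored Estimator $\hat\alpha_{\mathcal A}$

**Algorithm 2.**

1. At each level $\rho_j$, make $\lceil B^{C\log d}\rceil$ independent runs of the urn, each of length $\lfloor B^{10}\rfloor$. Keep the resulting directions that are anchors, and let $g$ be the sum of their envelopes $g_u$.
2. Toss a fair coin.
3. On heads, draw $\tilde Z$ from $g/\int g$ and return $W=2\big(\int g\big)\,\mathbb I\{\tilde Z\in E\}\min\{1,\phi(\tilde Z)/g(\tilde Z)\}$. If there are no anchors, return $W=0$.
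4. On tails, run Algorithm 1 and return $W=2\hat\alpha_{\mathcal U}\big(1-g(\tilde Z)/\phi(\tilde Z)\big)_+$.

The estimator $\hat\alpha_{\mathcal A}$ is an average of independent copies of $W$. In the cases set aside in Section 4.1, it averages copies of $\hat\alpha_{\mathcal U}$ instead.

**Theorem 2.** *Under Assumption 1, the number of copies can be chosen so that $\hat\alpha_{\mathcal A}$ is unbiased, satisfies $\mathrm{RE}(\hat\alpha_{\mathcal A})\le1$, and uses*
$$d^{O(\log\log d)}(1+R)^{O(1)}$$
*operations. The constants depend only on $\sigma_-,\sigma_+,\delta$. Relative error $\varepsilon$ costs a further factor $\lceil\varepsilon^{-2}\rceil$.*

*Proof.* The cases set aside in Section 4.1 follow from Theorem 1. In the main case, Lemma 7 shows that the cost of Algorithm 2 and the ratio $\int g/\alpha$ are admissible. Since $\min(g,\phi)+(\phi-g)_+=\phi$, the pair $(\tilde Z,W)$ is a weighted sample for every realization of $g$.

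Let $(Z_E,\theta)$ be as in Lemma 4, independent of the anchors. On $\bigcup_uE_u$ we have $g\ge\phi$, so Theorem 1 gives
$$\mathbb EW^2\le2\alpha\,\mathbb E\!\int g+2\Gamma\alpha^2\,\mathbb P\Big(Z_E\notin\bigcup_uE_u\Big).\tag{14}$$
We show that the last probability is negligible. Then $\mathbb EW^2/\alpha^2$ is admissible, and averaging completes the proof.

By Lemma 4(d) and Lemma 5, outside a negligible event some direction $u$ generated at level $\rho$ satisfies (10), provided the constant in Step 1 is large enough.

*This $u$ is an anchor.* By (7), the terms outside $\mathcal J$ contribute at most $1/r$ to $S(\rho u)$. So $1-O(B^{-8})\le S_{\mathcal J}(\rho u)\le1$. Hence $\mathcal J\ne\emptyset$ and
$$\rho\le s_0\le\rho+O(B^{-8})\le r+1.$$
Let $m=\nabla\log S_{\mathcal J}(s_0u)$. By convexity,
$$0\ge\log S_{\mathcal J}(\rho m/|m|)\ge\rho|m|-s_0\,m\cdot u.$$
Therefore $|m|-m\cdot u=O(B^{-8}/r)$, and so $|\sum_ip_iv_i|=O(B^{-4}r^{-1/2})$. It follows that $|\nabla G(0)|=O(B^{-4}\sqrt r)\le\kappa$.

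*Its patch contains $Z_E$.* Conditionally on the anchors, apply Lemma 4(b) to the vectors $v_i$ and to the basis of $U$, for every anchor. There are admissibly many such vectors, so the total failure probability is negligible. Each such vector $e$ belonging to our $u$ is orthogonal to $u$, and so
$$|e\cdot Z_E|\le\big(B^2+\rho|\theta-u|\big)|e|\le\kappa|e|.$$
Thus $\xi\in\mathcal C$ and $\max_i|v_i\cdot Z_E|\le B^{-2}<c_0$.

Finally, $i\notin\mathcal J$ implies $|a_i-\sigma_i\theta|\ge D-\sigma_+|u-\theta|\ge D/2$. Lemma 4(c) then gives $S_{\mathcal J}(Z_E)\ge1-1/r$. Hence $Z_E\in E_u$ outside a negligible event. ∎

The constants in this section are large, so Theorem 2 should be read as a complexity result. Algorithm 1 is the natural candidate for implementation. We have not tested either algorithm numerically.

## 5 A MATCHING LOWER BOUND

The randomized form of the Exponential Time Hypothesis (Impagliazzo and Paturi 2001) asserts that, for some $c>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $V$ variables in time $O(2^{cV})$.

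**Theorem 3.** *Assume this hypothesis. No randomized algorithm running in time $d^{o(\log\log d)}(1+R)^{O(1)}$, times a polynomial in the input length, approximates $\alpha$ within a factor $2$ with probability $3/4$ on all instances that satisfy Assumption 1 and have every $\sigma_i=1$. This remains true for the factor $\exp(R^{1/3})$, and for covariances of rank $O(\log d)$.*

*Proof.* Take a formula with $V$ variables and at most $8V^3$ clauses, each with three literals. Let $n$ be least with $n\ell\ge V$, where $\ell=\lfloor\frac13\log_8n\rfloor$. Then $V=\Theta(n\log n)$. We assume that $n$ is large.

*Step 1: a trigonometric encoding.* Index the variables by pairs $(j,l)$ with $1\le j\le n$ and $0\le l<\ell$. A point $y\in\mathbb R^n$ makes $(j,l)$ true when $\cos(8^ly_j)\ge0$. Give the positive and negative literals the penalties $(1\mp\cos(8^ly_j))/2$, respectively. A false literal has penalty at least $1/2$.

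Choose $m=O(\log n)$ with $8V^3\,20^{-m}\le\gamma/2$, where $\gamma=8^{-m}$. Let $T(y)$ be the sum, over clauses, of the $m$th power of the product of the three penalties. If the formula is unsatisfiable, then $T\ge\gamma$ everywhere.

Given a satisfying assignment, put $y_j^*=\pi\sum_l\epsilon_{jl}8^{-l}$, with $\epsilon_{jl}=1$ for false variables and $0$ otherwise. Modulo $2\pi$, the number $8^ly^*_j$ is within $\pi/7$ of $\pi\epsilon_{jl}$. So each true literal has penalty at most $(1-\cos(\pi/7))/2<1/20$. Thus $T(y^*)\le\gamma/2$, and $|y^*|\le4\sqrt n$.

*Step 2: deconvolution.* Expand $T(y)=\sum_kc_ke^{\mathrm ik\cdot y}$. Here $\sum_k|c_k|\le8V^3$, and every frequency has $|k|\le3mn^{1/3}$. The real function
$$\tilde T(y)=\sum_kc_ke^{|k|^2/2}e^{\mathrm ik\cdot y}$$
is therefore bounded by $e^{o(n)}$. So $\psi=1-e^{-n/4}\tilde T$ takes values in $[1/2,2]$. For a standard Gaussian $Z'\in\mathbb R^n$,
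$$\mathbb E\,\psi(y+Z')=1-e^{-n/4}T(y).$$

*Step 3: discretization.* Draw $d_0=\lceil e^{55n}\rceil$ independent standard Gaussian vectors in $\mathbb R^n$. Keep those of norm at most $7\sqrt n$, and call them $v_1,\dots,v_d$. With probability $1-o(1)$, $d\ge d_0/2$. Put
$$w_i=\frac{\psi(v_i)e^{|v_i|^2/2}}{d_0},\qquad f(y)=\sum_iw_ie^{-|v_i-y|^2/2}.$$
Then $\mathbb Ef(y)=\mathbb E[\psi(y+Z')\,\mathbb I\{|y+Z'|\le7\sqrt n\}]$. This is always at most $1-e^{-n/4}T(y)$, and it is within $2e^{-2n}$ of that value when $|y|\le4\sqrt n$.

The function $f$ is an average of $d_0$ independent terms, counting discarded vectors as zero. Each term is bounded by $2e^{25n}$ and is $2e^{25n}$-Lipschitz. Each is also below $e^{-2n}$ when $|y|>15\sqrt n$.

The ball of radius $15\sqrt n$ has an $e^{-27n}$-net of size $e^{O(n^2)}$. By Hoeffding's inequality, a deviation above $e^{-2n}$ at a given net point has probability at most $2\exp(-e^n/2)$. Hence $\sup_y|f-\mathbb Ef|\le e^{-n}$ with probability $1-o(1)$.

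Put $\varepsilon=e^{-n/4}\gamma/8\ge e^{-n/2}$ and $t=1-6\varepsilon$. In the unsatisfiable case, $\sup f\le t-2\varepsilon+o(\varepsilon)$. In the satisfiable case, $f(y^*)\ge t+2\varepsilon-o(\varepsilon)$.

*Step 4: the lognormal sum.* Let $\rho=e^n$, and define
$$a_i=\Big(\sqrt{1-|v_i|^2/\rho},\ v_i/\sqrt\rho\Big)\in\mathbb R^{n+1},\qquad X_i(z)=w_ie^{a_i\cdot z-\rho}.$$
Every $\sigma_i$ equals one, and the covariance has rank at most $n+1=O(\log d)$. Both $\Delta$ and $r$ equal $\rho+O(n)$. So Assumption 1 holds, and $R=\rho+O(n)$.

For a unit vector $u=(u_0,y/\sqrt\rho)$,
$$X_i(\rho u)=w_i\exp\big\{-\tfrac12|v_i-y|^2-\tfrac12\rho(a_{i0}-u_0)^2\big\}.$$
Thus $\sum_iX_i(\rho u)\le f(y)$. When $y=y^*$ and $u_0>0$, equality holds up to a factor $1-O(n^2/\rho)$. The logarithm of the sum is convex and $1$-Lipschitz. It follows that $R\ge\rho+\varepsilon$ in the unsatisfiable case, and $R\le\rho-\varepsilon$ in the satisfiable case.

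These inequalities have slack of order $\varepsilon$. They therefore survive rounding all data to $O(n)$ bits, with the $a_i$ replaced by nearby rational unit vectors.

*Step 5: separation.* In the satisfiable case, Lemma 1(c) gives
$$\log\alpha\ge-\rho^2/2+\rho\varepsilon-O(n).$$
In the unsatisfiable case, the chi-squared tail bound in dimension $n+1$ gives
$$\log\alpha\le\log\mathbb P(|Z|\ge\rho+\varepsilon)\le-\rho^2/2-\rho\varepsilon+O(n^2).$$
Since $\rho\varepsilon\ge\sqrt\rho$, an approximation within the factor $\exp(R^{1/3})$ decides satisfiability.

The reduction takes time $e^{O(n)}$, and $d$ and $R$ are both $e^{\Theta(n)}$. The assumed algorithm would therefore solve 3-SAT in time $e^{o(n\log n)}=2^{o(V)}$, with error probability $1/4+o(1)$. ∎

Theorems 2 and 3 determine the dependence on dimension under Assumption 1, up to the constant in the exponent. For $\Delta=o(\log d)$, or for volatilities tending to zero, Theorem 1 still applies, but we do not know the optimal cost.

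## REFERENCES

Asmussen, S., J. Blanchet, S. Juneja, and L. Rojas-Nandayapa (2011). Efficient simulation of tail probabilities of sums of correlated lognormals. *Annals of Operations Research* 189, 5–23.

Asmussen, S., and L. Rojas-Nandayapa (2008). Asymptotics of sums of lognormal random variables with Gaussian copula. *Statistics & Probability Letters* 78, 2709–2714.

Bostan, A., P. Lairez, and B. Salvy (2013). Creative telescoping for rational functions using the Griffiths–Dwork method. *Proceedings of ISSAC*.

Botev, Z. I., R. Salomone, and D. Mackinlay (2017). Accurate computation of the distribution of sums of dependent log-normals with applications to the Black–Scholes model. arXiv:1705.03196.

Deo, A., and K. Murthy (2021). Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 185–194.

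Impagliazzo, R., and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 367–375.

Karp, R. M., M. Luby, and N. Madras (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10, 429–448.

Koehler, F., H. Lee, and A. Risteski (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Proceedings of COLT*.

Lee, J. C. H., J. Li, C. Musco, J. M. Phillips, and W. M. Tai (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

Nagaraj, K., J. Xu, R. Pasupathy, and S. Ghosh (2016). Efficient estimation in the tails of Gaussian copulas. arXiv:1607.01375.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

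Roos, T., and J. Rissanen (2008). On sequentially normalized maximum likelihood models. *Workshop on Information Theoretic Methods in Science and Engineering*.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

Veach, E., and L. J. Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *Proceedings of SIGGRAPH*.

Wang, Q., A. Katsevich, and S. Tong (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

## APPENDIX

**Proof of Lemma 6.** The case $n=0$ is trivial. Otherwise put
$$\tilde P=P+T+1+\frac1n\sum_i\xi_i^{q+1},$$
so that $0\le\tilde P\le2T+2$ on the cube. Let $m=\lceil4T+4\rceil$ and $F=\sum_{j\le m}\tilde P^j/j!$. Markov's inequality for a Poisson variable gives $\frac12e^{\tilde P}\le F\le e^{\tilde P}$.

The Markov brothers' inequality gives $|\partial_i\tilde P|\le(q+1)^2(2T+2)$. So $O(n\log(2nqT))$ rounds of coordinate bisection divide the cube into cells on which $\tilde P$ varies by at most one. On each cell, let $f$ be $e^{-T-1}$ times the average of $F$. Then $|\log f-P|\le3$.

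To sample from $f$, follow the bisections, choosing each half in proportion to its $F$-integral, and finish with a uniform point in the last cell. All three tasks thus reduce to computing $\int\tilde P^j$ over a box, for $j\le m$.

For each face of the box, including the box itself, define
$$\mu(\beta,j)=\int_{\rm face}\xi^\beta\tilde P^j ,$$
where $\xi^\beta$ is a monomial in the $k$ free coordinates of the face and $|\beta|\le(n+1)q$. Call $|\beta|+(q+1)j$ the *weight* of this moment. Moments with $j=0$ or $k=0$ are explicit.

On the face, $\tilde P=P_0+\frac1n\sum_{i\text{ free}}\xi_i^{q+1}$ with $\deg P_0\le q$. For a monomial $h$ and a free coordinate $i$, integration by parts gives
$$(j+1)\int h\,\partial_i\tilde P\,\tilde P^j=\Big[\int h\,\tilde P^{j+1}\Big]_i-\int\partial_ih\,\tilde P^{j+1},\tag{15}$$
where $[\,\cdot\,]_i$ is the difference between the two facets normal to coordinate $i$. There are two cases.

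*Case 1: some $\beta_i\ge q$.* Substitute $\xi_i^q=\frac n{q+1}(\partial_i\tilde P-\partial_iP_0)$, and use (15) with $h=\xi^\beta/\xi_i^q$. This expresses $\mu(\beta,j)$ through three kinds of terms:

- moments $\mu(\beta',j)$ with $|\beta'|<|\beta|$, which have smaller weight;
- at most one moment $\mu(\beta',j+1)$ with $|\beta'|=|\beta|-q-1$, which has the same weight;
- facet moments, whose weight is larger by at most one.

*Case 2: all $\beta_i<q$, and $j\ge1$.* By Euler's identity, $\tilde P=\frac1{q+1}\sum_i\xi_i\partial_i\tilde P+P_1$ with $\deg P_1\le q$. Substitute this for one factor of $\tilde P$, and use (15) with $h=\xi^\beta\xi_i$ and exponent $j-1$:
$$\Big(1+\frac{|\beta|+k}{(q+1)j}\Big)\mu(\beta,j)=\frac1{(q+1)j}\sum_i\Big[\int\xi^\beta\xi_i\tilde P^j\Big]_i+\int\xi^\beta P_1\tilde P^{j-1}.$$
The facet moments have no larger weight, because $\xi_i$ is constant on them. The last integral involves moments of smaller weight, with monomial degree at most $(n+1)q$.

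Each rule decreases the triple (face dimension, weight, $|\beta|$) lexicographically, so the recursion terminates. Starting from $\mu(0,j)$ with $j\le m$, no weight exceeds $(q+1)m+n$. The number of moments involved is therefore at most
$$3^n\binom{(n+1)q+n}{n}(m+n+1)=(q+2)^{O(n)}T.$$
Each is computed once, from $(q+2)^{O(n)}$ others. ∎

**Remark 2.** Theorems 1 and 2 count real operations, whereas Theorem 3 counts bit operations. The unbiasedness of Algorithm 2 holds for any envelope $g$, so it does not depend on solving the numerical tasks of Section 2 exactly. The recurrence above is linear. Once the coefficients of $P$ are rounded, it can be run in exact rational arithmetic with admissibly many bits. We have not written out the rounding analysis of the remaining steps, and we state Theorems 1 and 2 only in the model of Section 2.
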